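# The Sign of Coverage Bias in Conformal Prediction of Counterfactual Outcomes Under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for counterfactual outcomes are often built on a source dataset and deployed in a target population where some confounders cannot be measured. Discarding these confounders causes miscoverage, and experiments have shown errors in both directions. Existing theory bounds the size of this error but does not give its sign. In this paper, we show that the sign depends sharply on the conformity score. Suppose the counterfactual outcome is symmetric and log-concave given the runtime covariates, and selection into the labeled sample is log-concave in the outcome, as with logistic selection of any strength. Then any confounding makes quantile-based intervals undercover at every nominal level, even when it also makes them arbitrarily wide. Shortest intervals are guaranteed not to overcover if and only if the nominal level is at least $1-e^{-2}\approx 86.5\%$. Absolute residual intervals have no such guarantee at any level. The first two results follow from sharp bounds in which the Laplace distribution is extremal. Without symmetry, a nominal 90% quantile interval covers at most 91.6%.

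## 1 Introduction

Decision-makers who choose among treatments benefit from a range of plausible outcomes under each option. Conformal prediction supplies such ranges when all confounders are measured (Lei and Candès, 2021; Yang et al., 2024). Some confounders, however, are recorded in the training data and unavailable when a prediction is needed. Coston et al. (2020) call this *runtime confounding*. Barnatchez et al. (2026) develop a debiased conformal procedure for this setting and compare it with the common practice of discarding the unavailable variables.

Their experiments contain two notable findings about the naive approach. In simulations, its coverage bias has opposite signs under the absolute residual score and the quantile score. On semi-synthetic data, it produces both the widest intervals and the largest coverage bias. These findings raise a question that, to our knowledge, has not been studied: **when a confounder is ignored, can one tell whether the resulting intervals cover too often or too rarely?**

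For an average treatment effect, the sign of the bias depends on the directions of the confounder's effects. For coverage, two forces compete. Confounding moves the interval off center, which loses coverage in either direction. It can also inflate the spread of the observed outcomes, which widens the interval and gains coverage. We determine when the first force must prevail.

**Contributions.** We work under shape constraints that place no limit on the strength or direction of confounding. For the quantile score, we characterize the attainable pairs of lower and upper miscoverage rates, and deduce strict undercoverage at every level (Theorem 2). For shortest intervals, we find the supremum of coverage at every level, which equals the nominal rate exactly when $\alpha\le e^{-2}$ (Theorem 4). For the absolute residual score, overcoverage is possible at every level. At nominal 90%, a single distribution can bring its coverage arbitrarily close to one and that of the quantile score arbitrarily close to zero (Theorem 5). We also give the sharp bound for the quantile score without symmetry (Theorem 6). The upper bounds additionally apply to the adjusted procedure of Barnatchez et al. (2026) when their source exchangeability assumption fails.

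**Related work.** The closest work is conformal sensitivity analysis. Jin et al. (2023) and Yin et al. (2024) protect coverage against hidden confounding of a specified maximal strength. Their models allow bias of either sign. Other methods restore coverage using interventional data (Chen et al., 2024; Qchohi et al., 2026) or variables available only during training (Feldman and Romano, 2024). VanderWeele (2008) signs the bias of mean effects under monotonicity conditions.

A separate literature shows that selection reduces dispersion, for Gaussian laws under log-concave reweighting (Brascamp and Lieb, 1976; Szarek and Werner, 1999; Caffarelli, 2000) and in the log-concave Roy model (Heckman and Honoré, 1990). Such results settle our question for Gaussian confounders, as we record in Proposition 8. They cannot yield our main theorems, since in our setting dispersion can increase without bound. Our selection assumption is the relative log-concavity order of Whitt (1985), and contains the logistic selection models of Franks et al. (2020). Comparing a distribution with the exponential through a concave change of scale is a classical technique (van Zwet, 1964; Barlow and Proschan, 1975). Our proofs apply it to both tails jointly.

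## 2 Problem Setting and Background

We use the setting of Barnatchez et al. (2026). Source units ($S=1$) have an outcome $Y$, a categorical treatment $A$ and covariates $X=(V,U)$. Target units ($S=0$) have only $V$. Fix a treatment level $a$, let $Y(a)$ be the corresponding potential outcome, and write $g_a(X)=\mathbb P(A=a\mid X,S=1)$. Two conditional densities are central:

- $f(y\mid v)$ is the density of $Y(a)$ given $V=v,\ S=0$.
- $p(y\mid v)$ is the density of $Y$ given $V=v,\ A=a,\ S=1$.

An analyst who discards $U$ treats $p$ as if it were $f$. We take both densities to be positive on a common open interval $J_v$ and zero elsewhere.

**Objective:** For intervals $C_a(V)$ calibrated to have coverage $1-\alpha\in(0,1)$ under $p$, we seek the sign of
$$\mathbb P(Y(a)\in C_a(V)\mid S=0)-(1-\alpha).$$

### 2.1 Assumptions

The first five assumptions are those of Barnatchez et al. (2026).

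**A1 (Positivity)** $0<g_a(X)<1$.

**A2 (Consistency)** $Y=Y(A)$.

**A3 (Unconfoundedness)** $Y(a)\perp A\mid X,S=1$.

**A4 (Source exchangeability)** $Y(a)\perp S\mid V$.

**A5 (Source positivity)** $0<\mathbb P(S=1\mid V)<1$.

By A2, A3 and Bayes' rule, the *selection function* $h=p/f$ satisfies, as a function of $y$,
$$h(y\mid v)\ \propto\ \mathbb E[g_a(X)\mid Y(a)=y,V=v,S=1]\times\frac{\mathbb P(S=1\mid Y(a)=y,V=v)}{\mathbb P(S=0\mid Y(a)=y,V=v)}.\tag{1}$$
The second factor is constant under A4. We add the following shape constraints, each for almost every $v$.

**A6 (Log-concave selection)** $\log h(\cdot\mid v)$ is concave on $J_v$.

**A7 (Log-concave outcome)** $\log f(\cdot\mid v)$ is concave on $J_v$.

**A8 (Symmetry)** $f(\cdot\mid v)$ is symmetric about some point.

Location, scale and shape may vary freely with $v$.

The first factor in (1) is log-concave in the following situation. Suppose $g_a(v,\cdot)$ is log-concave, as it is for logit, probit and multinomial logit models with indices affine in $u$. Suppose also that in the source population, given $V=v$, we have $U=\gamma_vY(a)+\xi$ with $\xi$ log-concave and independent of $Y(a)$. The claim then follows because marginals of log-concave functions are log-concave (Prékopa, 1973). This covers jointly Gaussian $(U,Y(a))$, and it allows any law for $Y(a)$.

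Theorems 2, 4 and 6 use A4 only in their examples. If A4 fails and source membership follows a logistic model linear in $Y(a)$, the second factor in (1) is log-linear, so it preserves A6. In that situation the adjusted procedure of Barnatchez et al. (2026) is calibrated to the law of $Y(a)$ given $V$ and $S=1$. Our bounds apply to it with that law as $p$, and only the second factor in (1) remains.

## 3 Conformal Prediction With Omitted Confounders

We consider scores of the form $R(y,v)=\max\{l(v)-y,\ y-u(v)\}$, which produce intervals $[l(v)-r,\ u(v)+r]$. Let $\mathbb Q$ be the law under which $V$ follows the target population and $Y\mid V$ has density $p$. Naive calibration adjusts for the shift in $V$ alone, so it estimates the $r$ solving $\mathbb Q(R\le r)=1-\alpha$. We study three standard choices.

1. **Quantile score** (Romano et al., 2019). Here $l(v)$ and $u(v)$ are the $\alpha/2$ and $1-\alpha/2$ quantiles of $p(\cdot\mid v)$, and $r=0$.
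2. **Shortest-interval score.** Here $[l(v),u(v)]$ is a shortest interval of mass $1-\alpha$ under $p(\cdot\mid v)$, and $r=0$. This is the interval targeted by Sesia and Romano (2021).
3. **Absolute residual score.** Here $l(v)=u(v)$ is the mean of $p(\cdot\mid v)$.

We write $\pi_{\rm Q}$, $\pi_{\rm S}$ and $\pi_{\rm A}$ for the true target coverage of these intervals. These quantities are the limiting coverage rates of any consistent implementation.

**Proposition 1.** *Let $\hat C_a(v)=[\hat l(v)-\hat r,\ \hat u(v)+\hat r]$ be computed from data independent of a target test unit. Suppose that $\hat l(V)\to l(V)$, $\hat u(V)\to u(V)$ and $\mathbb Q(Y\in\hat C_a(V)\mid\text{data})\to1-\alpha$ in probability. Then $\mathbb P(Y(a)\in\hat C_a(V)\mid S=0)$ converges to the corresponding $\pi_{\rm Q}$, $\pi_{\rm S}$ or $\pi_{\rm A}$.*

All proofs are in Appendix A.

## 4 Coverage Properties

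The extremal case for symmetric outcomes is the Laplace density $f(y)=\tfrac12e^{-|y|}$ with log-linear selection. The observed density is then
$$q_\theta(y)=\tfrac12(1-\theta^2)\,e^{\theta y-|y|},\qquad -1<\theta<1 .$$
The Laplace probability of falling below the $\alpha/2$ quantile of $q_\theta$ is
$$\lambda_\alpha(\theta)=\begin{cases}\dfrac12\left(\dfrac{\alpha}{1-\theta}\right)^{1/(1+\theta)}, & \theta\le1-\alpha,\\[2ex] 1-\dfrac12\left(\dfrac{2-\alpha}{1+\theta}\right)^{1/(1-\theta)}, & \theta>1-\alpha.\end{cases}$$
The Laplace probability of falling above the $1-\alpha/2$ quantile is $\lambda_\alpha(-\theta)$. The function $\lambda_\alpha(\theta)$ is continuous and increasing in both arguments, with $\lambda_\alpha(0)=\alpha/2$ and $\lambda_\alpha(\theta)\to1$ as $\theta\to1$.

### 4.1 The Quantile Score

Let $e_-(v)$ and $e_+(v)$ be the probabilities under $f(\cdot\mid v)$ of falling below and above the naive quantile interval.

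**Theorem 2.** *Suppose A6–A8 hold, and let $\alpha\in(0,1)$.*

*(i) For almost every $v$ there is $\theta\in(-1,1)$ with $e_-(v)\ge\lambda_\alpha(\theta)$ and $e_+(v)\ge\lambda_\alpha(-\theta)$.*

*(ii) Conversely, any pair $(e_-,e_+)$ with sum below one that satisfies both inequalities strictly, for some $\theta$, arises from a distribution obeying A1–A8.*

*(iii) We have*
$$\pi_{\rm Q}\le1-\alpha,$$
*with equality if and only if $p(\cdot\mid v)=f(\cdot\mid v)$ for almost every $v$.*

Confounding can therefore reduce one tail error only by increasing the other by more, and Theorem 2 gives the exact trade-off. At $\alpha=0.1$, if the upper error falls from 5% to 2.5%, the lower error is at least 8.3%. Since every stratum errs in the same direction, averaging over $V$ produces no cancellation.

Quantiles commute with increasing transformations, so A6–A8 need only hold on some increasing scale, which the analyst need not know. For example, a log-normal outcome is covered when selection is log-concave in $\log y$.

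The bound is also stable. Suppose $f$ and $p$ are within Kolmogorov distances $\delta_1$ and $\delta_2<\alpha/2$ of a pair satisfying A6–A8. Applying (iii) to that pair at level $\alpha-2\delta_2$ gives $\pi_{\rm Q}\le1-\alpha+2\delta_1+2\delta_2$.

Because the inequality holds at all levels, it has an exact finite-sample version. We state it for the order statistic interval of Wilks (1941), which is two-sided conformal prediction within a stratum.

**Corollary 3.** *Fix $v$ at which A6–A8 hold, and let $Y_1,\dots,Y_n$ be independent draws from $p(\cdot\mid v)$. For $1\le j\le n/2$, the interval $[Y_{(j)},Y_{(n+1-j)}]$ covers an independent draw from $f(\cdot\mid v)$ with probability at most its nominal rate $1-2j/(n+1)$. The inequality is strict unless $p(\cdot\mid v)=f(\cdot\mid v)$.*

### 4.2 Shortest Intervals

For shortest intervals, the answer depends on the level.

**Theorem 4.** *Under A6–A8,*
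$$\pi_{\rm S}\ \le\ 1-\inf_{0\le\theta<1}\ \tfrac12\left\{\alpha^{1/(1+\theta)}+\alpha^{1/(1-\theta)}\right\}.\tag{2}$$
*The right side is the supremum of $\pi_{\rm S}$ over distributions obeying A1–A8. It equals $1-\alpha$ if and only if $\alpha\le e^{-2}$.*

Thus naive shortest intervals never overcover at nominal 90% or 95%, but they can at nominal 80% or 85%.

### 4.3 The Absolute Residual Score

**Theorem 5.** *For every $\alpha\in(0,1)$, the supremum of $\pi_{\rm A}$ over distributions obeying A1–A8 is at least*
$$\min\left\{1,\ \frac{1-\alpha}{1-e^{-2}}\right\}>1-\alpha.$$
*If $\alpha<e^{-2}$, then for each $\varepsilon>0$ there is such a distribution, with logistic treatment assignment, for which $\pi_{\rm A}>1-\varepsilon$ and $\pi_{\rm Q}<\varepsilon$.*

In the example, selection stretches the upper tail of the observed outcomes. The quantile interval follows the observed outcomes away from the counterfactual distribution. The absolute residual interval must be symmetric, so the long upper tail also pushes its lower endpoint down, past the bulk of that distribution. Opposite biases for the two scores can therefore persist with unlimited data and perfectly fitted models.

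### 4.4 Asymmetric Outcomes

Without symmetry, the quantile score can overcover, but only slightly at the usual levels.

**Theorem 6.** *Under A6 and A7,*
$$\pi_{\rm Q}\le\max_{s\ge1}\left\{(1-\alpha/2)^s-(\alpha/2)^s\right\}.$$
*The right side is the supremum of $\pi_{\rm Q}$ over distributions obeying A1–A7. Over the same class, the supremum of $\pi_{\rm S}$ is one.*

The bound is $0.916$ at $\alpha=0.1$ and $0.960$ at $\alpha=0.05$, to three decimals.

One may also ask for an interval whose bias has a known sign under A6 alone. There is exactly one. It is the acceptance region of the classical two-sided unbiased test (Lehmann and Romano, 2005, Section 4.2), and the proof adapts the classical argument.

**Proposition 7.** *Fix $v$, and suppose $p$ has a finite moment generating function near zero. There is a unique interval $I\subseteq J_v$ of $p$-mass $1-\alpha$ with $\mathbb E_p[Y\mid Y\in I]=\mathbb E_p[Y]$. Its coverage is at most $1-\alpha$ for every $f$ satisfying A6. Every other interval of $p$-mass $1-\alpha$ overcovers for some $f$ with logistic selection.*

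For skewed $p$, the quantile interval typically differs from this one. Some outcome laws compatible with the data are then overcovered. Theorem 2 shows that no symmetric log-concave law is among them.

### 4.5 Gaussian Confounders

When the discarded confounders are Gaussian and act additively, known dispersion inequalities give the same sign for all three scores. This result does not require A6.

**Proposition 8.** *Suppose A1–A5 hold and $g_a(v,\cdot)$ is log-concave. Suppose that in the source population, given $V=v$, the vector $U$ is Gaussian and $Y(a)=\mu_v+\gamma_v^\top U+\epsilon$, where $\epsilon$ is independent of $U$ and has a symmetric log-concave density. Then $\pi_{\rm Q}$, $\pi_{\rm S}$ and $\pi_{\rm A}$ are at most $1-\alpha$ for every $\alpha$.*

| Score | A6–A8 | A6 and A7 | Gaussian confounders |
|---|---|---|---|
| Quantile | 90% | 91.6% | 90% |
| Shortest interval | 90% | 100% | 90% |
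| Absolute residual | 100% | 100% | 90% |

*Table 1: Supremum of the true coverage of a naive 90% interval.*

## 5 Examples

### 5.1 Laplace Outcomes

Table 2 evaluates the three intervals for Laplace $f$ and $p=q_\theta$. The entries are population values computed from the distribution function of $q_\theta$.

| $\theta$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\pi_{\rm Q}$ | 0.900 | 0.883 | 0.827 | 0.704 | 0.500 |
| $\pi_{\rm S}$ | 0.900 | 0.898 | 0.887 | 0.866 | 0.851 |
| $\pi_{\rm A}$ | 0.900 | 0.902 | 0.908 | 0.931 | 0.986 |
| Length of quantile interval | 4.6 | 5.0 | 6.5 | 12.0 | 29.4 |

*Table 2: True coverage at nominal level 90%.*

**Results:** The quantile and absolute residual scores move in opposite directions as confounding grows. At $\theta=0.9$, the quantile interval is more than six times as long as the correct interval and covers only half of the counterfactual outcomes.

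### 5.2 The Role of the Shape Constraints

Monotone selection cannot replace A6. Take $h\propto1+\mathbb I(y>z)$, with $z$ far enough into the tail that the quantile interval lies below it. Then $\pi_{\rm Q}=(1-\alpha)(1+\int_z^\infty f)>1-\alpha$.

Unimodality cannot replace A7. Take $f=(1-\delta)\,\mathrm{Unif}[-1,1]+\delta\,\mathrm{Unif}[-N,N]$ with $0<\delta<\alpha/2$, and $h\propto e^{y/N}$. For large $N$ the quantile interval lies in $[-1,1]$. There $f/p$ converges uniformly to $M=1-\delta+\delta\sinh1>1$, so $\pi_{\rm Q}\to M(1-\alpha)>1-\alpha$.

## 6 Discussion

We showed that shape constraints can determine the sign of coverage bias without any knowledge of the strength or direction of confounding. Under A6–A8, the nominal level of a naive quantile interval is an upper bound on its coverage, and a wide interval is no evidence of conservatism. The same holds for the adjusted quantile interval when source exchangeability fails through logistic selection on the outcome. That failure cannot be detected from the observed data.

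Our results have limitations. Apart from Corollary 3, they concern consistently fitted scores. They give no lower bound on coverage, which would require a limit on the strength of confounding. Log-concavity of $g_a$ does not by itself imply A6. For outcomes supported on the whole line, A6 also requires nonconstant selection to approach zero in a tail, as logistic selection does. In the simulations of Barnatchez et al. (2026) the noise variance depends on $U$. We have not verified our assumptions for that design and do not claim to explain those particular results.

Two questions remain open. We have not determined the exact supremum of $\pi_{\rm A}$ for $\alpha>e^{-2}$. It would also be useful to know which non-Gaussian confounder distributions satisfy the conclusion of Proposition 8.

## Appendix A. Proofs

We fix $v$ and omit it. Bounds on marginal coverage follow by averaging over $V$. Under A8 we place the center of symmetry at zero. Capital letters denote distribution functions or the corresponding measures, and $\bar F=1-F$. A *tilt* of $f$ is a density $q\propto e^{ty}f$. The *hazard* of $Q$ is $q/\bar Q$.

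We use standard facts from Saumard and Wellner (2014). A log-concave density is bounded, is continuous on the interior $J$ of its support, has exponentially decaying tails, and has a log-concave survival function.

### A.1 Lemmas

**Lemma 9.** *Under A6 and A7, suppose $P(l)=\bar P(u)=\alpha/2$. Then some tilt $q$ satisfies $Q(l)=\bar Q(u)=\alpha'/2$ with $\alpha\le\alpha'<1$. If $\alpha'=\alpha$, then $p=q$.*

*Proof.* Each tilt has exponentially decaying tails, so the set of $t$ for which $e^{ty}f$ is integrable is an open interval containing zero. On this interval,
$$\rho(t)=\int_u^\infty e^{ty}f\,dy\Big/\int_{-\infty}^le^{ty}f\,dy$$
is continuous. It tends to infinity at the right endpoint. This follows from Fatou's lemma if the endpoint is finite, and from $\rho(t)\ge e^{t(u-l)}\rho(0)$ for $t\ge0$ otherwise. Likewise $\rho$ tends to zero at the left endpoint. We can therefore choose $k(y)=Ce^{ty}$ so that $kf$ has mass $\alpha/2$ on each tail.

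Since $hf$ has the same tail masses, each tail contains a point of $J$ at which $h\ge k$. Concavity of $\log(h/k)$ gives $h\ge k$ on $[l,u]$. Hence $N=\int_l^ukf\le1-\alpha$. The tilt $q=kf/(N+\alpha)$ has equal tails, with $\alpha'=\alpha/(N+\alpha)\ge\alpha$.

If $\alpha'=\alpha$, then $h=k$ on $[l,u]$, and concavity gives $h\le k$ on $J$. Both $hf$ and $kf$ integrate to one, so they coincide. ∎

Suppose now that A7 and A8 hold and that $q$ is a tilt with $t>0$. Define the *Laplace scale* by $x=-\log\{2\bar F(y)\}$ for $y\ge0$, extended to an odd function. This map is increasing and continuously differentiable, with positive derivative, and it is convex for $y\ge0$. Write $ty=\psi(x)$. Then $\psi$ is odd, strictly increasing, and concave on $[0,\infty)$. On this scale, the two densities become
$$f(x)=\tfrac12e^{-|x|},\qquad q(x)=\frac{e^{\psi(x)-|x|}}{2M},\qquad M=\int_0^\infty e^{-x}\cosh\psi(x)\,dx.$$
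The next lemma controls both tails of $q$ through one number.

**Lemma 10.** *On the Laplace scale, let $c\ge0$ and $b=\psi(c)$. There are $\tau\in(0,1)$ and $K\in(0,1]$ such that $\tau c\le b$,*
$$Q(-c)=K\,\frac{1-\tau}2\,e^{-c-b},\qquad\bar Q(c)=K\,\frac{1+\tau}2\,e^{-c+b},\tag{3}$$
*and the hazard of $Q$ on $[c,\infty)$ is nondecreasing and at least $1-\tau$. If $c=0$, then $K=1$.*

*Proof.* Put $\delta(s)=\psi(c+s)-\psi(c)$ and
$$m_\pm=\int_0^\infty e^{\pm\delta(s)-s}\,ds,\qquad\tau=\frac{m_+-m_-}{m_++m_-},\qquad K=\frac{m_++m_-}{2M}.$$
Direct integration gives (3). Concavity and $\psi(0)=0$ give $0\le\delta(s)\le\psi(s)$. Hence $K\le1$, with equality when $c=0$.

Let $d_\pm$ be the mean of $\psi'(c+s)$ under the density $e^{\pm\delta(s)-s}/m_\pm$. Integrating the derivative of $e^{\pm\delta(s)-s}$ over $[0,\infty)$ gives $1/m_\pm=1\mp d_\pm$. The ratio of the $+$ density to the $-$ density is increasing, and $\psi'$ is nonincreasing. Thus $0\le d_+\le d_-\le\psi'(c)$, and
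$$\tau=\frac{d_-+d_+}{2+d_--d_+}\le\psi'(c),\qquad1-\tau=\frac{2(1-d_+)}{2+d_--d_+}\le\frac1{m_+}.$$
The first inequality gives $\tau c\le c\,\psi'(c)\le b$.

The hazard of $Q$ at $c$ is $1/m_+$. It is nondecreasing in $c$, because $\psi(c+s)-\psi(c)$ is nonincreasing in $c$. The second inequality completes the proof. ∎

**Lemma 11.** *For $0<\theta<1$, we have $\lambda_\alpha(\theta)+\lambda_\alpha(-\theta)>\alpha$.*

*Proof.* First let $\theta\le1-\alpha$. Write $\alpha=(1-\theta)e^{-(1+\theta)c}$ with $c\ge0$, and put $b=\theta c$. After multiplication by $2e^{(1+\theta)c}$, the claim is
$$e^b+\left(\frac{1-\theta}{1+\theta}\right)^{1/(1-\theta)}e^{-b(1+\theta)/(1-\theta)}>2(1-\theta).\tag{4}$$
This is immediate for $\theta\ge1/2$. For $\theta<1/2$, strict convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\frac1{1-\theta}\log\frac{1+\theta}{1-\theta}=\frac{2\operatorname{artanh}\theta}{1-\theta}<2\operatorname{artanh}\frac\theta{1-\theta}=-\log(1-2\theta).$$
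Using $e^z\ge1+z$, the left side of (4) therefore exceeds
$$1+b+(1-2\theta)\left(1-b\,\frac{1+\theta}{1-\theta}\right)=2(1-\theta)+\frac{2\theta^2b}{1-\theta}.$$

Now let $\theta>\gamma:=1-\alpha$, and put $s=1/(1-\theta)$. Then
$$1-\lambda_\alpha(\theta)-\lambda_\alpha(-\theta)=\frac{\gamma\,G(\gamma)}{(1+\theta)^s},\qquad G(\gamma)=\frac{(1+\gamma)^s-(1-\gamma)^s}{2\gamma}.$$
We must show $G(\gamma)<(1+\theta)^s$. Note that $G(\gamma)$ is the average of $s(1+z)^{s-1}$ over $|z|\le\gamma$.

If $\theta\le1/2$, this integrand is concave, so $G(\gamma)\le s=1+s\theta<(1+\theta)^s$. If $\theta>1/2$, it is convex, so $G$ is nondecreasing. In that case $G(\gamma)\le G(\theta)<(1+\theta)^s/(2\theta)<(1+\theta)^s$. ∎

**Lemma 12.** *Any pair $(f,p)$ with $h$ positive and bounded arises under A1–A5. If $f$ is Laplace or exponential and $p$ is a tilt, the three coverage rates are jointly limits of those under models with the same $f$ that obey A1–A7 and have logistic treatment assignment.*

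*Proof.* Take $V$ constant, $S$ independent of $U$, $Y(a)=U\sim f$, and $g_a(u)=h(u)/(2\sup h)$. This proves the first claim.

For the second, take $g_a(u)=\operatorname{expit}(tu-B)$, which is log-concave. As $B\to\infty$, $e^Bg_a(u)$ increases to $e^{tu}$. By dominated convergence, the observed densities converge to $p$ in $L^1$ and their means converge. Quantiles and the absolute residual radius then converge as well.

The shortest intervals have bounded endpoints, and every limit point is a shortest interval for $p$. That interval is unique for these densities. Since $F$ is continuous, all three coverage rates converge. ∎

### A.2 Proof of Proposition 1

Let $\hat R$ be the fitted score. Conditionally on the data, for any $\varepsilon>0$,
$$\mathbb Q(\{\hat R\le\hat r\}\triangle\{R\le\hat r\})\le\mathbb Q(|\hat R-R|>\varepsilon)+\sup_s\mathbb Q(|R-s|\le\varepsilon).$$
Since $R$ has a continuous distribution, the left side tends to zero in probability. Thus $\mathbb Q(R\le\hat r)\to\mathbb Q(R\le r)$ in probability. These last two events are nested, so $\mathbb Q(\{\hat R\le\hat r\}\triangle\{R\le r\})\to0$ in probability.

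The target law of $(V,Y(a))$ is absolutely continuous with respect to $\mathbb Q$, so the same limit holds under that law. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 2

**Part (i).** By Lemma 9 and monotonicity of $\lambda_\alpha$ in $\alpha$, we may assume that $p=q$ is a tilt. If $t=0$, take $\theta=0$. Otherwise, reflect so that $t>0$ and pass to the Laplace scale.

Let $[l,u]$ be the quantile interval on this scale. Since $q/f$ is strictly increasing, $F(l)>\alpha/2$ and $u>0$. Choose $\theta\in(0,1)$ with $\lambda_\alpha(\theta)=F(l)$. The required bound $\bar F(u)\ge\lambda_\alpha(-\theta)$ is equivalent to
$$(1-\theta)u\le\log\frac{1+\theta}\alpha.\tag{5}$$

*Case 1: $l=-c\le0$.* The choice of $\theta$ means that $\alpha=(1-\theta)e^{-(1+\theta)c}$. Lemma 10 gives
$$\alpha=2Q(-c)\le(1-\tau)e^{-(1+\tau)c}.$$
The right side is strictly decreasing in $\tau$, so $\tau\le\theta$.

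By (3), $\bar Q(u)=Q(-c)<\bar Q(c)$, so $u>c$. Put $D=-2c-2\log\alpha$. The hazard bound and (3) give
$$(1-\tau)(u-c)\le\log\frac{\bar Q(c)}{\bar Q(u)}=\log\frac{\bar Q(c)\,Q(-c)}{(\alpha/2)^2}\le\log(1-\tau^2)+D.\tag{6}$$
Define $w$ by
$$(1-\theta)w=\log(1-\theta^2)+D=2\theta c+\log\frac{1+\theta}{1-\theta}.$$
Then $w\ge2\theta/(1-\theta)$. The function $s\mapsto\log(1-s^2)+D-(1-s)w$ vanishes at $\theta$. Its derivative $w-2s/(1-s^2)$ is nonnegative on $[0,\theta]$, so the function is nonpositive at $\tau$. With (6), this gives $u\le c+w$. Finally,
$$(1-\theta)(c+w)=(1+\theta)c+\log\frac{1+\theta}{1-\theta}=\log\frac{1+\theta}\alpha,$$
which proves (5).

*Case 2: $l>0$.* The choice of $\theta$ now means that $2-\alpha=(1+\theta)e^{-(1-\theta)l}$. Lemma 10 with $c=0$ gives $\bar Q(0)=(1+\tau)/2$ and
$$2-\alpha=2\bar Q(l)\le(1+\tau)e^{-(1-\tau)l}.$$
The right side is strictly increasing in $\tau$, so $\tau\ge\theta$. The integral of the hazard over $[0,l]$ is therefore
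$$\log\frac{1+\tau}{2-\alpha}\ge\log\frac{1+\theta}{2-\alpha}=(1-\theta)l.$$
The hazard is nondecreasing, so it is at least $1-\theta$ beyond $l$. Hence $(1-\theta)(u-l)\le\log\{(2-\alpha)/\alpha\}$. Adding the expression for $(1-\theta)l$ proves (5).

**Part (ii).** Let $f$ be Laplace, and choose $l<u$ with $F(l)=e_-$ and $\bar F(u)=e_+$. Under $q_\theta$, each tail has mass above $\alpha/2$. The mass $N$ of $[l,u]$ is thus below $1-\alpha$, and $T=N\alpha/\{2(1-\alpha)\}$ is below $\alpha/2$.

Multiply $q_\theta$ by $\exp\{-B(l'-y)_+-B(y-u')_+\}$, where $l'\le l$ and $u'\ge u$. This leaves the mass of $[l,u]$ unchanged. Choose $B>1$ so large that both tail masses are below $T$ when $(l',u')=(l,u)$. Then move $l'$ and $u'$ outward until both equal $T$.

After normalization, each tail has mass $\alpha/2$. The resulting $h$ is positive, bounded and log-concave, so Lemma 12 applies.

**Part (iii).** Let $q$ and $\alpha'$ be as in Lemma 9. If $t\ne0$, the proof of (i) yields $\theta\ne0$, and Lemma 11 gives $e_-+e_+>\alpha'\ge\alpha$. If $t=0$, then $e_-+e_+=\alpha'$, which exceeds $\alpha$ unless $p=f$. ∎

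### A.4 Proof of Corollary 3

Put $\Delta(\beta)=F(P^{-1}(\beta))+\bar F(P^{-1}(1-\beta))-2\beta$. Both $P(Y_{(j)})$ and $\bar P(Y_{(n+1-j)})$ have the $\mathrm{Beta}(j,n+1-j)$ density $\varphi$, whose mean is $j/(n+1)$. Since $\Delta(1-\beta)=-\Delta(\beta)$, the miscoverage probability equals
$$\frac{2j}{n+1}+\int_0^{1/2}\Delta(\beta)\{\varphi(\beta)-\varphi(1-\beta)\}\,d\beta.$$
The term in braces is positive because $j<n+1-j$. By Theorem 2(iii) at level $2\beta$, $\Delta$ is nonnegative on $(0,1/2)$, and it is positive there unless $p=f$. ∎

### A.5 Proof of Theorem 4

Let $\kappa$ be the infimum in (2). Taking $\theta=0$ and $\theta\to1$ shows that $\kappa\le\min\{\alpha,\sqrt\alpha/2\}$.

Let $I=[l,u]$ be a shortest interval for $p$. Since $p$ is log-concave, there is $z>0$ with $p\ge z$ on $(l,u)$ and $p\le z$ off $I$. We must show $F(I^c)\ge\kappa$. If $0\notin(l,u)$, then $F(I^c)\ge1/2$ and we are done. Assume from now on that $l=-c<0<u$.

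*Step 1: passing to a tilt.* The limits $h(l+)$ and $h(u-)$ are positive, since $p\ge z$ on $(l,u)$ and $f$ is bounded. They are finite by concavity of $\log h$. Let $k(y)=Ce^{ty}$ match these two limits. By A6, $h\ge k$ on $(l,u)$ and $h\le k$ on $J\setminus I$.

Provided $kf$ is integrable, the tilt $q\propto kf$ therefore has $\alpha':=Q(I^c)\ge\alpha$. If $t=0$, then $q=f$ and we are done. By reflection, assume $t>0$.

*Step 2: locating the interval.* We claim that $c\in J$, that $kf$ is integrable, and that
$$\bar Q(u)\le e^{-2tc}\,\bar Q(c).\tag{7}$$
If $u=\sup J$, then $J$ is bounded, $c\in J$ because $\alpha>0$, and (7) is trivial.

Otherwise $p(u)=z\le p(l+)$, which gives $e^{tu}f(u)\le e^{-tc}f(c-)$. Since $f$ is nonincreasing on $[0,\infty)$ and continuous on $J$, this forces $c<u$, and so $c\in J$. The log-concave function $e^{ty}f(y)$ is smaller at $u$ than at $c$, so it is integrable. Log-concavity also gives $f(u+s)/f(u)\le f(c+s)/f(c)$ for $s\ge0$. Hence
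$$e^{t(u+s)}f(u+s)\le e^{-2tc}\,e^{t(c+s)}f(c+s),$$
and integrating over $s$ proves (7).

*Step 3: reaching equality.* Slide $I$ to the left while keeping its $Q$-mass fixed. Since $f/q$ is decreasing, this can only decrease $F(I^c)$. As the left tail mass tends to zero, the right side of (7) tends to zero and the left side tends to $\alpha'$. By continuity, we may assume equality in (7). Then $0<c<u$.

*Step 4: comparison with the Laplace case.* Pass to the Laplace scale, keeping the names $c$ and $u$. Equality in (7) becomes $\bar Q(u)=e^{-2b}\bar Q(c)$, where $b=\psi(c)$. Put $\theta=b/c$. Lemma 10 gives $\tau\le\theta$ and
$$\alpha\le\alpha'=Q(-c)+e^{-2b}\bar Q(c)=Ke^{-c-b}\le e^{-(1+\theta)c}.$$
Thus $e^{-c}\ge\alpha^{1/(1+\theta)}$. If $\theta\ge1$, then $F(I^c)\ge e^{-c}/2\ge\sqrt\alpha/2\ge\kappa$.

If $\theta<1$, the hazard bound gives $(1-\theta)(u-c)\le(1-\tau)(u-c)\le2b=2\theta c$. Hence $(1-\theta)u\le(1+\theta)c\le\log(1/\alpha)$, and
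$$F(I^c)=\tfrac12(e^{-c}+e^{-u})\ge\tfrac12\left\{\alpha^{1/(1+\theta)}+\alpha^{1/(1-\theta)}\right\}\ge\kappa.$$

*Sharpness.* Put $L=\log(1/\alpha)$. The shortest interval for $q_\theta$ is $[-L/(1+\theta),\ L/(1-\theta)]$. Its Laplace miscoverage is the expression being minimized in (2). Lemma 12 gives the claimed supremum.

*The threshold.* For $0<\theta<1$, put $x=L\theta/(1-\theta^2)$. Then
$$\tfrac12\left\{\alpha^{1/(1+\theta)}+\alpha^{1/(1-\theta)}\right\}=\alpha\,e^{-\theta x}\cosh x.$$
So $\kappa=\alpha$ exactly when $\log\cosh x\ge\theta x$ for all such $\theta$. If $L<2$, then $\log\cosh x\le x^2/2<\theta x$ for small $\theta$, so $\kappa<\alpha$.

For $L\ge2$, it suffices to treat $L=2$, because $x^{-1}\log\cosh x$ is increasing. In that case $\theta x=\sqrt{1+x^2}-1$. The functions $\log\cosh x$ and $\sqrt{1+x^2}-1$ both vanish at zero. Their derivatives satisfy
$$\tanh x=\frac{\sinh x}{\sqrt{1+\sinh^2x}}\ge\frac x{\sqrt{1+x^2}},$$
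because $\sinh x\ge x$. This proves the required inequality. ∎

### A.6 Proof of Theorem 5

Let $\alpha<e^{-2}$, let $V$ be constant, and take Laplace $f$ with $p=q_\theta$. As $\theta\to1$, the variable $(1-\theta)Y$ converges in law under $p$ to a standard exponential variable $E$. The mean $\mu=2\theta/(1-\theta^2)$ satisfies $(1-\theta)\mu\to1$.

The radius therefore satisfies $(1-\theta)r\to\rho$, where $\mathbb P(|E-1|>\rho)=\alpha$. Since $\alpha<e^{-2}$, we have $\rho=\log(1/\alpha)-1>1$. Hence $\mu-r\to-\infty$ and $\mu+r\to\infty$, so $\pi_{\rm A}\to1$. At the same time, $\pi_{\rm Q}\le1-\lambda_\alpha(\theta)\to0$. Lemma 12 transfers both conclusions to logistic assignment.

For $\alpha\ge e^{-2}$, choose $\alpha_1<e^{-2}$ and $\alpha_2\in(\alpha,1)$. Let $V$ take two values, with probabilities $w$ and $1-w$ satisfying $w\alpha_1+(1-w)\alpha_2=\alpha$.

In the first stratum, use the preceding example at level $\alpha_1$, with radius $r$ and true coverage above $1-\varepsilon$. In the second, use no confounding and a Laplace outcome scaled so that radius $r$ has miscoverage $\alpha_2$. Then $r$ is the marginally calibrated radius, and $\pi_{\rm A}\ge w(1-\varepsilon)$.

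Let $\varepsilon\to0$, $\alpha_1\to e^{-2}$ and $\alpha_2\to1$. Then $w\to(1-\alpha)/(1-e^{-2})$, which gives the bound. ∎

### A.7 Proof of Theorem 6

The bound decreases in $\alpha$. By Lemma 9 and reflection, we may therefore assume that $p=q$ is a tilt with $t\ge0$.

Use the scale $x=-\log\bar F(y)$. On it, $f$ is standard exponential, and $ty=\psi(x)$ is concave and nondecreasing. The hazard of $Q$ at $x$ is
$$\left\{\int_0^\infty e^{\psi(x+z)-\psi(x)-z}\,dz\right\}^{-1},$$
which is nondecreasing and at most one. Hence $H=-\log\bar Q$ is convex, with $H(0)=0$ and $H(x)\le x$.

Put $s=l/H(l)\ge1$. Convexity gives $u\le sH(u)$. Since $e^{-H(l)}=1-\alpha/2$ and $e^{-H(u)}=\alpha/2$,
$$F([l,u])=e^{-l}-e^{-u}\le(1-\alpha/2)^s-(\alpha/2)^s.$$
Equality holds when $f$ and $p$ are exponential with means $1$ and $s$. For this pair, the shortest interval is $[0,s\log(1/\alpha)]$, whose true coverage $1-\alpha^s$ tends to one as $s\to\infty$. Lemma 12 completes the proof. ∎

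### A.8 Proof of Proposition 7

Intervals of $p$-mass $1-\alpha$ have the form $[P^{-1}(s),P^{-1}(s+1-\alpha)]$ with $0\le s\le\alpha$. The conditional mean on such an interval is continuous and strictly increasing in $s$. It lies below $\mathbb E_pY$ at $s=0$ and above it at $s=\alpha$. This gives a unique solution $I$, with endpoints in $J$.

Under A6, $W=f/p$ is convex. Let $\ell$ be the affine function that agrees with $W$ at the endpoints of $I$. Then $W\le\ell$ on $I$ and $W\ge\ell$ off $I$, so
$$\{\mathbb I(y\in I)-(1-\alpha)\}\{W(y)-\ell(y)\}\le0\quad\text{on }J.$$
Integrate this against $p$. The terms containing $\ell$ vanish by the two conditions defining $I$. What remains is $F(I)-(1-\alpha)\le0$.

For any other interval $I'$ of $p$-mass $1-\alpha$, consider $f_t\propto(1+e^{-ty})p$, whose selection function is proportional to $\operatorname{expit}(ty)$. At $t=0$, the coverage $F_t(I')$ equals $1-\alpha$. Its derivative there is $-\tfrac12\operatorname{Cov}_p(Y,\mathbb I(Y\in I'))\ne0$. Hence $I'$ overcovers for some small $t$. ∎

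### A.9 Proof of Proposition 8

Let $\phi$ be the standard normal density and let $Z\sim\phi$. Let $Z'$ have density $k\phi$ with $k$ log-concave. We use three published results.

- The distance between any two quantiles of $Z'$ is at most the corresponding distance for $Z$ (Caffarelli, 2000, in dimension one).
- This ordering of quantile distances is preserved when an independent variable with a log-concave density is added to both sides (Lewis and Thompson, 1981).
- If $\mathbb EZ'=0$, then $\mathbb P(|Z'|\le r)\ge\mathbb P(|Z|\le r)$ for all $r>0$ (Szarek and Werner, 1999, in its one-dimensional functional form).

If $\gamma_v^\top U$ is degenerate, then $p=f$ and there is nothing to prove. Otherwise, by A4, we may center and rescale so that $f$ is the density of $Z+\epsilon$, with $Z$ an affine function of $U$ and $\epsilon$ symmetric about zero.

By A3, $p$ is the density of $Z'+\epsilon$ with independent summands, where $k(z)\propto\mathbb E[g_a(v,U)\mid Z=z]$. Given $Z=z$, the vector $U$ is Gaussian, with mean affine in $z$ and fixed covariance. Thus $k$ is log-concave by Prékopa's theorem.

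The first two results show that the naive quantile interval is no longer than the central interval of $f$-mass $1-\alpha$. The same is then true of the naive shortest interval. Since $f$ is symmetric and unimodal, central intervals have the largest $f$-mass for their length. Hence $\pi_{\rm Q}$ and $\pi_{\rm S}$ are at most $1-\alpha$.

For the absolute residual score, put $\mu=\mathbb EZ'$. The density of $Z'-\mu$ is again a log-concave multiple of $\phi$. By the third result, $|Z'-\mu|$ is stochastically no larger than $|Z|$. The function $z\mapsto\mathbb P(|z+\epsilon|\le r)$ is even and nonincreasing in $|z|$. Therefore, for every $r$,
$$P([\mu-r,\mu+r])\ \ge\ F([-r,r])\ \ge\ F([\mu-r,\mu+r]).$$
Averaging over $V$ at the calibrated radius gives $\pi_{\rm A}\le1-\alpha$. ∎
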